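# A Coin-Toss Proof of the Input Cardinality Bound for the AWGN Channel with Discrete Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the AWGN channel with an $M$-ary input and i.i.d. $Q$-ary additive interference known causally at the transmitter. Farmanbar and Khandani showed by linear programming that $MQ-Q+1$ of the $M^Q$ inputs of Shannon's *associated* channel suffice to achieve capacity. We give a short, self-contained proof. If more inputs are in use, one can toss a coin that is independent of the output and such that each outcome rules out an input. By the chain rule, conditioning on the better outcome loses no rate. The proof applies to any memoryless channel with finite input and state alphabets and causally known i.i.d. states, and it covers uniform transmission as well. For the noise-free channel with equally spaced inputs, we also replace their inductive proof that the capacity is $\log_2 M$ bits by an explicit decoder.

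**Index Terms**

Causal side information, interference, channel capacity, cardinality bounds, chain rule, precoding.

## I. Introduction

A transmitter that knows the interference can often undo its effect. Costa [1] proved that Gaussian interference known in advance costs no capacity on the power-constrained AWGN channel, and Erez *et al.* [2] extended this to arbitrary interference. With causal knowledge, the capacity is given by Shannon's formula [3], a maximization over distributions on all maps from states to inputs. For $M$ inputs and $Q$ states there are $M^Q$ such maps.

The main theorem of Farmanbar and Khandani [4, Theorem 1] says that $MQ-Q+1$ maps are enough. Their proof fixes the marginals of an optimal distribution, turns the remaining problem into a linear program, and invokes the existence of an optimal basic solution. The same proof works for every state-dependent discrete memoryless channel [5]. The bound now appears in the textbook [6, p. 177], and Kramer [7] extended it to channels with in-block memory.

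There are other standard routes to bounds of this kind. The support lemma [6, Appendix C] rests on the Fenchel–Eggleston–Carathéodory theorem. Gallager [8, Section 4.5] reduces the support using the optimality conditions for capacity. Gohari and Anantharam [9] perturb a maximizer multiplicatively until some probability vanishes.

In this paper, we reduce the support by conditioning on a coin toss. The proof uses two facts: the dimension count for a homogeneous linear system, and the chain rule for mutual information. It needs no theorem from linear programming or convex geometry, no optimality conditions, and no differential entropies.

The ingredients have precedents. Berger and Yeung [10] used a linear dependence to construct a binary variable that depends on one random variable and is independent of another. Rassouli, Rosas and Gündüz [11, Proposition 1], in work on privacy, constructed such a variable independent of every component of a random vector. They reach the same count as in [4], again through basic solutions of a linear program [11, Corollary 1.2]. Our contribution is to scale the coin so that *both* outcomes exclude a symbol, and to let the chain rule finish the proof. The bounds themselves are not new.

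Sections II and III recall the associated channel and the Gaussian model. Section IV proves the main theorem and then treats the noise-free channel. Section V covers uniform transmission, and Section VI concludes.

## II. Channels with Side Information at the Transmitter

Consider a memoryless channel with inputs $\mathcal X=\{x_1,\ldots,x_M\}$ and i.i.d. states in $\mathcal S=\{s_1,\ldots,s_Q\}$, where $s_j$ has probability $r_j$. Given input $x$ and state $s$, the output $Y$ has law $W(\cdot\mid x,s)$. The output alphabet is arbitrary.

An input of the *associated* channel is a tuple $T=(X_1,\ldots,X_Q)\in\mathcal X^Q$, chosen independently of the state $S$. When $S=s_j$, the transmitter sends $X_j$. The capacity of the associated channel is¹

$$
C=\max_{p(t)} I(T;Y), \tag{1}
$$

and Shannon [3] identified it with the capacity under causal state knowledge. We call $I(T;Y)$ the *rate* of the probability mass function (pmf) $p$.

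For any event $A$ in the output alphabet,

$$
\Pr\{Y\in A\}=\sum_{j=1}^{Q}\sum_{i=1}^{M} r_j\Pr\{X_j=x_i\}\,W(A\mid x_i,s_j). \tag{2}
$$

Thus, as observed in [4], the marginal pmfs of $X_1,\ldots,X_Q$ determine the law of $Y$.

¹ As in [4], we write a maximum because the rate is continuous on the compact set of pmfs. Indeed, let $\mu$ be the sum of the $M^Q$ laws of $Y$ given $T=t$, let $w_t\in[0,1]$ be their densities with respect to $\mu$, and put $\eta(u)=-u\log_2u$. Then $I(T;Y)=\int[\eta(\sum_t p(t)w_t)-\sum_t p(t)\eta(w_t)]\,d\mu$, and bounded convergence applies.

## III. The Channel Model

The channel of [4] is the special case

$$
Y=X+S+N, \tag{3}
$$

in which $\mathcal X$ and $\mathcal S$ are sets of real numbers and $N$ is Gaussian noise of power $P_N\ge0$, independent of $(T,S)$. Here $W(A\mid x,s)=\Pr\{x+s+N\in A\}$. No restriction is placed on the signal points, the interference levels or their probabilities, except in Section IV-A.

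## IV. The Capacity

*Theorem 1:* Consider any channel of Section II, in particular (3). For every pmf of $T$, there is a pmf with the same marginals and at least the same rate that uses at most $MQ-Q+1$ inputs. Hence at most $MQ-Q+1$ inputs of the associated channel are needed to achieve its capacity.

*Proof:* Suppose that $T$ takes $k\ge Q(M-1)+2$ values with positive probability. We show how to discard one of them. The equations

$$
\operatorname{Cov}\big(\psi(T),\,\mathbf 1\{X_j=x_i\}\big)=0,\qquad 1\le j\le Q,\quad 1\le i\le M-1, \tag{4}
$$

are $Q(M-1)$ homogeneous linear equations in the $k$ unknowns $\psi(t)$. Their solution space has dimension at least two, so it contains a nonconstant $\psi$. Shifting and scaling preserve (4), so we may take $\min\psi=0$ and $\max\psi=1$.

Toss a coin $B\in\{0,1\}$ with $\Pr\{B=1\mid T\}=\psi(T)$, independently of $(S,Y)$ given $T$. Both outcomes have positive probability, and *each rules out a value of $T$*: the outcome $1$ excludes a value where $\psi=0$, and the outcome $0$ excludes a value where $\psi=1$.

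By (4), $B$ is independent of each $X_j$ (the case $i=M$ follows by complementation). Conditioning on $B$ therefore changes neither the channel nor the marginals, so by (2), $B$ is independent of $Y$. The chain rule gives

$$
I(T;Y)=I(T,B;Y)=I(B;Y)+I(T;Y\mid B)=I(T;Y\mid B). \tag{5}
$$

Hence $I(T;Y\mid B=b)\ge I(T;Y)$ for some outcome $b$. The pmf of $T$ given $B=b$ has the same marginals, at least the same rate, and fewer inputs. Repeat until at most $Q(M-1)+1$ inputs remain. Starting from a maximizer of (1) gives the last assertion. ■

As an example, let $M=Q=2$ and let $T$ be uniform on its four values. The coin $B=\mathbf 1\{X_1=X_2\}$ is independent of $X_1$ and of $X_2$. Its outcomes give the uniform pmfs on $\{(x_1,x_1),(x_2,x_2)\}$ and on $\{(x_1,x_2),(x_2,x_1)\}$. These are the two assignments compared in [4, Fig. 5], and (5) says that their rates average to the rate of $T$.

Geometrically, the two conditional pmfs are the ends of a segment through $p$ on which the marginals are constant. The same segment underlies Carathéodory's theorem and the perturbation method [9]. To use it directly, one must check that the perturbed vector still sums to one, show that the rate is affine along the segment, choose a direction, and find the largest step that keeps all entries nonnegative. The coin removes this work. Conditional pmfs are automatically pmfs, the scaling of $\psi$ reaches both ends at once, and (5) is the only computation involving the rate.

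### A. The Noise-Free Channel

The second capacity result of [4] concerns $P_N=0$. It is proved there by induction on $Q$, through a case analysis that builds $M$ disjoint multi-sets of outputs. The induction can be avoided by choosing the decoder first. The idea is that of modulo precoding [12], [13], [2], with a floor function to handle interference that does not lie on the signal grid.

*Theorem 2 ([4, Theorem 2]):* If $\mathcal X$ is an arithmetic progression, then the channel $Y=X+S$, with the interference known causally at the transmitter, has capacity $\log_2M$ bits. This rate is achieved without error in a single channel use.

*Proof:* Write $\mathcal X=\{a+id:0\le i\le M-1\}$ with $d>0$, and let the receiver output

$$
\hat w=\lfloor Y/d\rfloor \bmod M. \tag{6}
$$

If $X=a+id$ and $S=s$, then $\lfloor Y/d\rfloor=i+\lfloor(a+s)/d\rfloor$. To convey $w\in\{0,\ldots,M-1\}$, the transmitter takes $i=\big(w-\lfloor(a+s)/d\rfloor\big)\bmod M$, which gives $\hat w=w$. Conversely, $T$ is independent of $S$, so

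$$
I(T;Y)\le I(T;Y\mid S)\le H(Y\mid S)\le\log_2M. \qquad ■
$$

## V. Uniform Transmission

In *uniform transmission*, each $X_j$ is required to be uniform on $\mathcal X$. The coin preserves all marginals, so the bound of [4, Corollary 1] needs no further argument.

*Corollary 1:* For any channel of Section II, the largest rate under uniform transmission is attained with at most $MQ-Q+1$ inputs of the associated channel.

*Proof:* The pmfs with uniform marginals form a nonempty compact set. Apply Theorem 1 to a pmf that maximizes the rate on this set. ■

## VI. Conclusion

We proved the bound $MQ-Q+1$ of Farmanbar and Khandani by conditioning on a coin toss. The proof also explains the number. Hiding the coin from the receiver takes $Q(M-1)$ linear conditions, and one more dimension is taken by the constant functions $\psi$, which reveal nothing about the input. Any further input leaves room for a coin that removes an input at no loss of rate. For the noise-free channel with equally spaced signal points, the decoder (6) achieves capacity for every choice of interference levels.
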